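\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\ds}{\delta^\ast}
\allowdisplaybreaks

\title{Optimal Componentwise ISS Gains for Distributed Adaptive\\ Estimation of Almost Every Linear Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the nodes of a directed sensor network can track an unknown linear source under bounded disturbances, in continuous and in discrete time. The source parameters lie in a known compact set, the bounded input is known to all nodes, and the full state is relayed over fixed links with positive latency. We construct a local estimator whose asymptotic error in each coordinate is at most an explicit gain times the disturbance bound. It needs no stability of the source, no excitation, no condition on a coupling operator and no knowledge of the disturbance bound. We then prove that every deterministic estimator has at least this gain at almost every source matrix. The gain equals that of a known model when the source is stable, and is strictly larger in some coordinate otherwise. The optimal estimator stores the whole past. In discrete time, for convex parameter sets, a finite-memory convex recursion attains any continuous gain strictly above the optimal one.
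\end{abstract}

\section{Introduction}
A sensing node that is far from a source receives old information and has to extrapolate it. When the source dynamics are unknown, the model used for this must be learned from disturbed data. The usual robustness requirement is that the limiting estimation error be at most a constant times the disturbance bound. Following \cite{WHS}, we call this input-to-state stability (ISS), and we call the constant the ISS gain.

Adaptive distributed observers were first developed for undisturbed sources \cite{CLHH,WH}. Wafi, Montazeri Hedesh and Siami \cite{WHS} state ISS bounds for gradient laws in both time scales, provided that a coupling operator built from the graph and the unknown source matrix is stable. They do not ask how small the gain can be, and Proposition~\ref{prop:grad} shows that those laws need not have a finite gain. Later work treats nonlinear sources without input sharing \cite{WS,W}. The bound in \cite{WS} assumes a Schur-stable linear part and contains an additional term for the predictor mismatch.

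More is known for a single system. Sokolov \cite{Sok} showed that adaptive control under bounded noise of unknown level can approach the performance available for a known plant, and Ho \cite{Ho} found an exact minimax peak for scalar adaptive control. Prediction without excitation has been studied for systems with decaying memory \cite{KP}. Regret bounds cover marginally stable systems \cite{GLSZZ,PZ}, and unstable systems whose outputs are kept bounded \cite{RAH}. For an explosive stochastic autoregression, estimating the parameter is known to cause a prediction loss that does not vanish \cite{FH}. To our knowledge, the optimal worst-case gain for an unknown, freely growing source has not been determined.

We determine it at every node of a network, under the assumptions of Sections~\ref{sec:net} and~\ref{sec:prob}.

\textbf{The contributions are as follows.}
\begin{enumerate}[leftmargin=*]
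\item A gain $\gamma_r(A,c)$ for estimating the output $c^\top x$ at latency $r$, given by a convex problem, with a dual formula and closed forms (Proposition~\ref{prop:gain}).
\item For both time scales, one estimator that attains this gain at every source in the known compact set, stable or not (Theorem~\ref{thm:upper}).
\item A matching lower bound at almost every source matrix, for all deterministic estimators and unlimited messages (Theorem~\ref{thm:lower}). Together these give the best constant over an open uncertainty ball (Corollary~\ref{cor}).
\item For discrete time and convex parameter sets, a finite-memory recursion that attains any continuous gain strictly above $\gamma_r$ (Theorem~\ref{thm:rec}).
\end{enumerate}
As in \cite{WHS}, each node broadcasts one vector in $\R^n$. Here that vector is a relayed measurement instead of the node's estimate.

\textbf{Notations.} $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf e_l$ is the $l$-th unit vector. For a signal $f$, $\|f\|_I$ is the essential supremum of $\|f(s)\|$ on $I$, and $\|f\|_\infty=\|f\|_{[0,\infty)}$. The characteristic polynomial of $A$ is $\chi_A$.

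\section{Communication Network}\label{sec:net}
Agent $0$ is the source and agents $1,\dots,m$ are sensing nodes in a fixed directed graph. A link from $j$ to $i$ delivers messages exactly, after a latency $\tau_{ij}>0$. In discrete time $\tau_{ij}$ is an integer, and $\tau_{ij}=1$ is the timing of the observer in \cite{WHS}. We assume that the agents share a clock and that every node is reachable from the source. Let $r_i$ be the least total latency of a path from $0$ to $i$.

The source broadcasts its state $x(t)$ from time $0$. Under any protocol, the information about $x$ held by node $i$ at time $t+r_i$ is a function of $x|_{[0,t]}$. A simple relay delivers all of it: each node stays silent until it first hears an in-neighbor, and then repeats that in-neighbor, with ties broken arbitrarily. By induction in order of increasing $r_i$, node $i$ receives $x(t)$ at time $t+r_i$. It learns $r_i$ from the first arrival and needs no other knowledge of the graph.

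\begin{remark}
The continuous-time links in \cite{WHS} are instantaneous. In that case relaying along a spanning tree gives zero error, so the optimal gain is of interest only for positive latency.
\end{remark}

\section{Problem Formulation}\label{sec:prob}
\subsection{Continuous-time and Discrete-time Sources}
We consider
\begin{align*}
\text{Problem 1:}&\quad \dot x(t)=A_0x(t)+B_0u(t)+\delta(t),\\
\text{Problem 2:}&\quad x(t+1)=A_0x(t)+B_0u(t)+\delta(t),
\end{align*}
with $x(t)\in\R^n$, $u(t)\in\R^p$, measurable signals and arbitrary $x(0)$.

\begin{assumption}\label{ass}
The matrix $\Theta_0=[A_0\ B_0]$ lies in a known compact set $\cP$. The input is bounded and causally available to every node, and $\|\delta\|_\infty\le\ds$. Neither $\ds$ nor a bound on $u$ is known.
\end{assumption}

Let $\cA$ be the set of matrices $A$ that occur in $\cP$. The norm balls of \cite{WHS} give a compact convex $\cP$.

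\textbf{Main objective}: For each node $i$ and coordinate $l$, find the least constant $\gamma$ for which the node's estimate $x_i$ can be guaranteed to satisfy
\[
\limsup_{t\to\infty}|\mathbf e_l^\top(x_i(t)-x(t))|\le\gamma\ds .
\]

\subsection{Unified Notation}
In Problem 1, let $\TT=\R$, $D=d/dt$, $s^+=s$ and $E_A(t)=e^{At}$. In Problem 2, let $\TT=\mathbb Z$, let $D$ be the forward shift, and let $s^+=s+1$ and $E_A(t)=A^t$. Time intervals are subsets of $\TT$, integrals are sums when $\TT=\mathbb Z$, and $\|f\|_1=\int\|f(s)\|\,ds$.

An eigenvalue $\lambda$ is \emph{stable}, \emph{marginal} or \emph{unstable} if $|E_\lambda(1)|$ is less than, equal to or greater than $1$. A matrix is stable if all its eigenvalues are. The regressor and the residual of a model $\Theta=[A\ B]$ are
\[
\phi=[x^\top\ u^\top]^\top,\qquad \rho_\Theta=Dx-\Theta\phi .
\]
Fix a latency $r>0$ and a vector $c\ne0$. An \emph{estimator} is any deterministic rule that computes an estimate $\hat y_t$ of $y_t=c^\top x(t+r)$ from $x|_{[0,t]}$ and $u|_{[0,t+r)}$. By Section~\ref{sec:net}, these rules, with $r=r_i$ and $c=\mathbf e_l$, are exactly the deterministic choices for the $l$-th coordinate of $x_i(t+r_i)$.

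\section{Adaptive Estimation for Problems 1 and 2}
\subsection{Error Dynamics}
We first explain why a new adaptive law is needed. Take $m=n=p=1$ and $e=x_1-x$. The continuous-time design of \cite{WHS}, with $H_1=-1$ and $P_{\mathrm c}=\Gamma_\phi=\Gamma_\psi=1$, is
\begin{equation}\label{eq:gc}
\dot x_1=-e+\hat\Theta\phi,\qquad \dot{\hat\Theta}=-e\phi^\top .
\end{equation}
The discrete-time design, with $S_1=0$ and the prediction mismatch computed from the measured errors, is
\begin{equation}\label{eq:gd}
x_1(k+1)=\hat\Theta_k\phi(k),\qquad
\hat\Theta_{k+1}=\hat\Theta_k-\frac{\mu\, e(k+1)\phi(k)^\top}{\max\{\varphi,\|\phi(k)\|^2\}},
\end{equation}
where $0<\mu<2$ and $\varphi>0$. The coupling operators are $-1$ and $0$, so both are stable.

\begin{proposition}\label{prop:grad}
Let $x(0)=0$ and $B_0=1$, with $A_0=-1$ for \eqref{eq:gc} and $A_0=0$ for \eqref{eq:gd}. There are $\bar u,\varepsilon_0>0$ such that, for every $\ds\in(0,1]$, some signals with $\|u\|_\infty\le\bar u$ and $\|\delta\|_\infty\le\ds$ give $\limsup|e|\ge\varepsilon_0$. Hence neither law has a finite ISS gain.
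\end{proposition}

Our design starts from the prediction made by a model $\Theta=[A\ B]$,
\[
\pi_t(\Theta)=c^\top E_A(r)x(t)+\int_{[0,r)}a_A(s)^\top Bu(t+s)\,ds,
\qquad a_A(s)=E_A(r-s^+)^\top c .
\]
Variation of constants gives, for every $\Theta$,
\begin{equation}\label{eq:err}
y_t-\pi_t(\Theta)=\int_{[0,r)}a_A(s)^\top\rho_\Theta(t+s)\,ds .
\end{equation}
Thus a node that knows $\Theta_0$ attains the gain $\|a_{A_0}\|_1$. It cannot do better, since it has not seen the disturbance on $[t,t+r)$.

The residuals of two models differ by $(\Theta-\Theta')\phi$. When $x$ grows, this need not be small even if the models are very close. It is, however, nearly a solution of $\chi_{A_0}(D)w=0$, so its future is controlled by its past. The next definition measures that control.

\subsection{The Gain $\gamma_r$}
Let $T\ge n$ be an integer. A kernel $\kappa\in L^1([-T,r);\R^n)$ \emph{annihilates} $A$ if $\int\kappa(s)w(s)\,ds=0$ for every scalar solution $w$ of $\chi_A(D)w=0$ on $[-T,\infty)$. Kernels are extended to the left by zero, which preserves this property. For $f\in L^1([0,r);\R^n)$, define
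\begin{equation}\label{eq:gain}
\begin{aligned}
N_A(f)&=\inf\{\|\kappa\|_1:\ T\ge n,\ \kappa\text{ annihilates }A,\ \kappa=f\text{ on }[0,r)\},\\
\gamma_r(A,c)&=N_A(a_A).
\end{aligned}
\end{equation}

Such kernels can be written down. Let $\omega=(\omega_1,\dots,\omega_n)^\top$ collect the scalar solutions with $D^{j-1}\omega(-T)=\mathbf e_j$ for $1\le j\le n$. They are linearly independent on $[-T,0)$, so $G=\int_{[-T,0)}\omega\omega^\top$ is invertible. Set
\[
\Pi_A^T\kappa=\kappa-\mathbf 1_{[-T,0)}\Big(\int_{[-T,r)}\kappa\,\omega^\top\Big)G^{-1}\omega .
\]
The kernel $\Pi_A^T\kappa$ annihilates $A$ and agrees with $\kappa$ on $[0,r)$. It equals $\kappa$ if $\kappa$ already annihilates $A$. The linear operator $\Pi_A^T$ is bounded on $L^1$ and depends continuously on $A$. Let $K_A\ge1$ be its norm for $T=n$.

\begin{proposition}\label{prop:gain}
For every $A\in\R^{n\times n}$,
\begin{equation}\label{eq:dual}
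\gamma_r(A,c)=\|a_A\|_1+\max_w\int_{[0,r)}a_A^\top w ,
\end{equation}
where $w:\TT\to\R^n$ ranges over the solutions of $\chi_A(D)w=0$ with $\|w\|_{(-\infty,0)}\le1$. In particular:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $A$ is stable, then $\gamma_r(A,c)=\|a_A\|_1$. If $Av=\lambda v$, where $\lambda$ is not stable and $c^\top v\neq0$, then $\gamma_r(A,c)>\|a_A\|_1$.
\item For $n=1$ and $c=1$, the gains in Problems 1 and 2 are, respectively,
\[
\int_0^re^{As}ds+re^{Ar}\,\mathbf 1_{\{A\ge0\}}
\qquad\text{and}\qquad
\sum_{j=0}^{r-1}|A|^j+r|A|^r\,\mathbf 1_{\{|A|\ge1\}} .
\]
\item In Problem 2, $\gamma_1(A,c)/\|c\|$ is the infimum, over monic real multiples of $\chi_A$, of the sum of the absolute values of the coefficients.
\end{enumerate}
\end{proposition}

The duality behind \eqref{eq:dual} is the one used in $\ell^1$ control \cite{DP}. The quantity in (c) is the reduced length of $\chi_A$, studied by Dubickas and Schinzel \cite{Sch}.

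Annihilating kernels also remove the growth of the regressor. This use of the Cayley--Hamilton theorem is standard in prediction \cite{GLSZZ,PZ,RAH}.

\begin{lemma}\label{lem:ann}
$N_A$ is a norm, and $\|f\|_1\le N_A(f)\le K_A\|f\|_1$. For each $T$ there is a constant $C$ such that, if $\Theta=[A\ B]\in\cP$, the kernel $\kappa$ on $[-T,r)$ annihilates $A$, and $t\ge T$, then
\[
\Big\|\int\kappa(s)\phi(t+s)^\top ds\Big\|_F\le C\|\kappa\|_1\big(\|u\|_\infty+\|\rho_\Theta\|_{[t-T,t+r)}\big).
\]
\end{lemma}

\subsection{Adaptive Law and Stability}
A \emph{hypothesis} is a pair $h=(\Theta,\sigma)\in\cP\times[0,\infty)$, consisting of a model $\Theta=[A\ B]$ and a disturbance level. Write $\pi_t(h)=\pi_t(\Theta)$ and $f_h=\sigma a_A$. The design uses one constant,
\[
K=\max_{A\in\cA}K_A\cdot\frac{\max_{A\in\cA}\|a_A\|_1}{\min_{A\in\cA}\|a_A\|_1},
\]
which is finite because $a_A$ is nonzero and continuous in $A$. From its data the node forms
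\[
\hat\sigma_t=\min_{\Theta\in\cP}\|\rho_\Theta\|_{[0,t)},\qquad
H_t^\nu=\{(\Theta,\sigma):\Theta\in\cP,\ \|\rho_\Theta\|_{[0,t)}\le\sigma\le\nu K\hat\sigma_t\},\quad\nu=1,2.
\]
Both sets are nonempty and compact. The estimate is
\begin{equation}\label{eq:law}
\begin{aligned}
U_t&=\min_{g\in H_t^1}\ \max_{h\in H_t^2}\big\{\pi_t(h)+\|f_h\|_1-2K\|f_h-f_g\|_1\big\},\\
L_t&=\max_{g\in H_t^1}\ \min_{h\in H_t^2}\big\{\pi_t(h)-\|f_h\|_1+2K\|f_h-f_g\|_1\big\},\\
\hat y_t&=\tfrac12(U_t+L_t).
\end{aligned}
\end{equation}
The midpoint follows the central estimates of set-membership theory \cite{MV}, and the inner problems are Lipschitz envelopes in the sense of McShane \cite{McS}. The penalty dominates the unknown norm $2N_{A_0}$. This lets the node attain a gain that depends on $A_0$ without identifying $A_0$.

The main step bounds the prediction error of every hypothesis that fits the past.

\begin{lemma}\label{lem:key}
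Let Assumption~\ref{ass} hold. Let $t_j\to\infty$, and let hypotheses $h_j=(\Theta_j,\sigma_j)$ with $\|\rho_{\Theta_j}\|_{[0,t_j)}\le\sigma_j$ converge to $h=(\Theta,\sigma)$. Then $\|\rho_\Theta\|_\infty\le\sigma$ and
\[
\limsup_{j\to\infty}|y_{t_j}-\pi_{t_j}(h_j)|\le2N_{A_0}(f_h)-\|f_h\|_1 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Consider Problem 1 or 2 under Assumption~\ref{ass}. The estimator \eqref{eq:law}, whose design depends only on $\cP$, $r$ and $c$, satisfies
\[
\limsup_{t\to\infty}|\hat y_t-y_t|\le\gamma_r(A_0,c)\,\ds .
\]
In particular, the error tends to zero when $\ds=0$.
\end{theorem}

\subsection{Optimality of the Gain}
An estimator that guesses one model attains the known-model gain when the guess is right. So $\gamma_r$ cannot be a lower bound at every matrix. The exceptions are negligible, as in Le Cam's theorem on superefficiency \cite{LeC}.

\begin{theorem}\label{thm:lower}
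Consider Problem 1 or 2. Fix $B_0$, $x(0)$, a bounded input $u$ and $\ds>0$. Fix any deterministic estimator, which may depend on all of these. Then, for Lebesgue-almost every $A_0\in\R^{n\times n}$,
\[
\sup_{\|\delta\|_\infty\le\ds}\ \limsup_{t\to\infty}|\hat y_t-y_t|\ \ge\ \gamma_r(A_0,c)\,\ds .
\]
\end{theorem}

No continuity or measurability of the estimator is assumed. The proof uses the locking sequences of Blum and Blum \cite{BB} and a measure argument of Steinhaus type. We now return to the network.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let each node run the relay of Section~\ref{sec:net} and apply \eqref{eq:law} to each coordinate. Put $\gamma_{il}=\gamma_{r_i}(A_0,\mathbf e_l)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Take any weights with $\sum_{j=0}^mw_{ij}=1$. Let $\mathbb L=I_m-[w_{ij}]_{i,j\ge1}$, and let $\bar e$ stack the errors $e_i=x_i-w_{i0}x-\sum_{j\ge1}w_{ij}x_j$ of \cite{WHS}. Then
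\[
\limsup_{t\to\infty}\|\bar e(t)\|\le\|\mathbb L\|\Big(\sum_{i,l}\gamma_{il}^2\Big)^{1/2}\ds .
\]
\item The gain of $x_i-x$ is at most $\max_l\gamma_{il}$ in the maximum norm and at most $\sqrt n\max_l\gamma_{il}$ in the Euclidean norm. Every deterministic protocol has gain at least $\max_l\gamma_{il}$ in both norms at almost every $A_0$.
\item Let $O$ be a bounded open set of matrices, and let $B_0$ range over a compact set. The least gain that a deterministic protocol can guarantee for coordinate $l$ of node $i$, for all $A_0\in O$, is exactly $\sup_{A\in O}\gamma_{r_i}(A,\mathbf e_l)$.
\end{enumerate}
\end{corollary}

\section{Finite-Memory Adaptive Estimation for Problem 2}
The law \eqref{eq:law} stores the past and solves nonconvex problems. In discrete time both can be avoided if some slack is allowed. Let $\cP$ be convex, and let $\bar\gamma$ be a continuous function with $\bar\gamma(A)>\gamma_r(A,c)$ on $\cA$. Any constant above $\sup_\cA\gamma_r$ qualifies.

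\subsection{Local Kernels}
For each $A\in\cA$, choose a kernel $\kappa$ that annihilates $A$, extends $a_A$ and has $\|\kappa\|_1<\bar\gamma(A)$. The kernel $\Pi_{A'}^T(\kappa+a_{A'}-a_A)$ annihilates $A'$ and extends $a_{A'}$. It is continuous in $A'$ and equals $\kappa$ at $A'=A$.

By compactness, we obtain finitely many compact convex cells $\cP_j\subset\cP$ covering $\cP$, a common $T$, numbers $\varepsilon,g_j>0$, and kernels $\kappa_A^j$ on $[-T,r)$ that annihilate $A$, extend $a_A$ and satisfy
\begin{equation}\label{eq:cells}
\|\kappa^j_A\|_1\le g_j,\qquad(1+\varepsilon)g_j\le\bar\gamma(A)\qquad\text{for }[A\ B]\in\cP_j .
\end{equation}

\subsection{Adaptive Law and Stability}
The node runs one copy of the following recursion for each cell. It is a projection scheme in the tradition of Yakubovich's recurrent inequalities and of \cite{Sok}. Put
\[
\mathcal W_k(\sigma)=\{\Theta\in\cP_j:\|\rho_\Theta(s)\|\le\sigma\text{ for }\max\{0,k-T-r\}\le s<k\},
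\]
and let $\ell_k^2=\min_{\Theta\in\cP_j}k^{-1}\sum_{s<k}\|\rho_\Theta(s)\|^2$ with $\ell_k\ge0$. This minimum needs only a running Gram matrix. Start from any $\hat\Theta_0\in\cP_j$ and $\sigma_0=b_0=0$. At step $k\ge1$:
\begin{enumerate}[leftmargin=*]
\item \emph{Projection.} If $\mathcal W_k(\sigma_{k-1})$ is nonempty, let $\hat\Theta_k$ be the Frobenius projection of $\hat\Theta_{k-1}$ onto it. Set $\sigma_k=\sigma_{k-1}$ and $b_k=b_{k-1}+\|\hat\Theta_k-\hat\Theta_{k-1}\|_F^2$.
\item \emph{Restart.} If that set is empty, or if $b_k$ exceeds the squared Frobenius diameter of $\cP_j$, set instead
\[
\sigma_k=\max\big\{(1+\varepsilon)\sigma_{k-1},\ \ell_k,\ \min\{\sigma:\mathcal W_k(\sigma)\ne\emptyset\}\big\},
\]
choose any $\hat\Theta_k\in\mathcal W_k(\sigma_k)$, and set $b_k=0$.
\end{enumerate}
For $k\ge T$, the node selects a copy with the least $g_j\sigma_k$. With $\hat\Theta_k=[\hat A_k\ \hat B_k]$ taken from that copy, it outputs
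\begin{equation}\label{eq:rec}
\hat y_k=\pi_k(\hat\Theta_k)-\sum_{s=-T}^{-1}\kappa^j_{\hat A_k}(s)^\top\rho_{\hat\Theta_k}(k+s).
\end{equation}

\begin{theorem}\label{thm:rec}
Consider Problem 2 under Assumption~\ref{ass}, with $\cP$ convex and $\bar\gamma$ as above. The estimator \eqref{eq:rec} stores a fixed number of reals, solves a bounded number of convex programs of fixed size per step, and satisfies
\[
\sum_{k\ge T}\max\big\{0,\ |\hat y_k-y_k|-\bar\gamma(A_0)\ds\big\}^2<\infty .
\]
Hence its ISS gain is at most $\bar\gamma(A_0)$, and its error is square summable when $\ds=0$.
\end{theorem}

\section{Numerical Results}
We evaluate Proposition~\ref{prop:gain}(b) on the four-node topologies of \cite{WHS}, for a scalar discrete-time source. No simulation is involved. In the star and cyclic networks every node has $r_i=1$, and in the path $r_i=i$. Table~\ref{tab} shows the extra term $r|A_0|^r$ that appears once the source is not stable.

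\begin{table}[h]
\centering
\caption{The gain $\gamma_r$, with the known-model gain in parentheses.}\label{tab}
\begin{tabular}{c|cccc}
\toprule
$A_0$&$r=1$&$r=2$&$r=3$&$r=4$\\
\midrule
0.5&1 (1)&1.5 (1.5)&1.75 (1.75)&1.875 (1.875)\\
1.1&2.1 (1)&4.52 (2.1)&7.303 (3.31)&10.4974 (4.641)\\
2&3 (1)&11 (3)&31 (7)&79 (15)\\
\bottomrule
\end{tabular}
\end{table}

On the cyclic network with $A_0=2$ and a common observer pole $S$, the coupling operator of \cite{WHS} has the eigenvalues $1.2+0.4S$ and $1.6S-1.2$. They cannot both lie in $(-1,1)$, so its stability hypothesis fails. Theorem~\ref{thm:upper} gives gain $3$ at every node.

\section{Conclusion and Future Work}
For a fully measured linear source with a shared bounded input, we found the optimal componentwise ISS gain at almost every source matrix, in both time scales. The graph enters only through the latency from the source. Learning the model costs nothing asymptotically when the source is stable, and costs the second term of \eqref{eq:dual} in general.

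The Euclidean gain is determined here only up to a factor $\sqrt n$. Our bounds give no uniform control of the transient, and the number of cells in Theorem~\ref{thm:rec} can be large. These points remain open, as do partial measurements and noisy links.

\appendix
\section{Proofs}

\textbf{Proof of Proposition~\ref{prop:grad}:}
We alternate quiet phases, in which $u=\ds$ and $\delta=-\ds$, with pulses, in which $\delta=0$.

For \eqref{eq:gd}, one quiet step makes $x=0$. Each further quiet step multiplies $\hat B$ by $1-\mu(\ds)^2/\max\{\varphi,(\ds)^2\}\in(-1,1)$. Wait until $x=0$ and $|\hat B|\le1/2$, and apply $u=1$ for one step. The next error has modulus $|\hat B-1|\ge1/2$. Repeat forever.

For \eqref{eq:gc}, a quiet phase that starts at $x=0$ keeps $x=0$. It gives the Hurwitz system $\dot e=-e+\ds\hat B$, $\dot{\hat B}=-\ds e$. Wait until $|\hat B|\le\varepsilon_0$, and call this time $0$. On $[0,2]$ apply the input $u=\dot x+x$ that produces
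\[
x(t)=\tfrac{d}{dt}\big[t^2(t-1)(t-2)^2\big].
\]
Then $x(0)=x(2)=0$, $x(1)=1$ and $\int_0^1x=0$. Suppose $|e|\le\varepsilon_0$ on $[0,1]$. Then $\hat A-\hat A(0)$ and $\hat B$ are $O(\varepsilon_0)$ there, with absolute constants. Integrating $\dot x=-\dot e-e+\hat Ax+\hat Bu$ gives
\[
1=e(0)-e(1)+\int_0^1\big[-e+(\hat A-\hat A(0))x+\hat Bu\big]=O(\varepsilon_0).
\]
This is false for a small absolute constant $\varepsilon_0\le1/2$. So $|e|$ exceeds $\varepsilon_0$ during every pulse. \qed

\medskip
\textbf{Proof of Proposition~\ref{prop:gain}:}
Fix $T\ge n$. Let $X_T$ be the finite-dimensional space of $\R^n$-valued solutions of $\chi_A(D)w=0$ on $[-T,\infty)$, with the norm $\|w\|_{[-T,0)}$. An extension $\kappa$ of $a_A$ annihilates $A$ exactly when
\begin{equation}\label{eq:tail}
\int_{[-T,0)}\kappa^\top w=-\int_{[0,r)}a_A^\top w\qquad\text{for all }w\in X_T .
\end{equation}
The unit ball of $L^1([-T,0);\R^n)$ maps onto a convex subset of the dual of $X_T$ whose support function is the norm of $X_T$. This subset therefore lies between the open and closed dual unit balls. Hence the infimum of $\int_{[-T,0)}\|\kappa\|$ subject to \eqref{eq:tail} is
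\[
m_T=\max\Big\{\int_{[0,r)}a_A^\top w:\ w\in X_T,\ \|w\|_{[-T,0)}\le1\Big\}.
\]
The numbers $m_T$ decrease to $\gamma_r(A,c)-\|a_A\|_1$. Every $w$ allowed in \eqref{eq:dual} has value at most $m_T$ for all $T$. Conversely, a diagonal subsequence of maximizers converges in every $X_{T'}$ to an allowed $w$ with value $\lim m_T$. This proves \eqref{eq:dual}.

(a) A solution on $\TT$ that is bounded on $s<0$ contains no stable mode. So $w=0$ if $A$ is stable. For the second claim take $w(s)=\operatorname{Re}(\zeta E_\lambda(s)v)$ with $\zeta\in\mathbb C$ small. Its value is $\operatorname{Re}(\zeta re^{\lambda r}c^\top v)$ in Problem 1 and $\operatorname{Re}(\zeta r\lambda^{r-1}c^\top v)$ in Problem 2. A suitable phase of $\zeta$ makes it positive.

(b) If $A$ is not stable, the maximizer is $e^{As}$ in Problem 1 and $\pm A^{s+1}$ in Problem 2.

(c) By polynomial division, $\kappa$ annihilates $A$ exactly when $\chi_A$ divides each entry of $\sum_{s=-T}^0\kappa(s)z^{s+T}$. The leading coefficient is $\kappa(0)=c$. Multiplying a monic multiple of $\chi_A$ by $c$ gives one inequality. Taking the inner product of $\kappa$ with $c/\|c\|^2$ gives the other. \qed

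\medskip
\textbf{Proof of Lemma~\ref{lem:ann}:}
The kernels that annihilate $A$ form a linear space, so $N_A$ is homogeneous and subadditive. The lower bound is immediate, and $\kappa=\Pi_A^nf$ gives the upper bound. For $s\in[-T,r)$,
\[
x(t+s)=E_A(s+T)x(t-T)+\int_{[-T,s)}E_A(s-v^+)(Bu+\rho_\Theta)(t+v)\,dv .
\]
By the Cayley--Hamilton theorem, each coordinate of the first term solves $\chi_A(D)w=0$, so its integral against $\kappa$ vanishes. The second term and $u(t+s)$ are bounded by a constant times $\|u\|_\infty+\|\rho_\Theta\|_{[t-T,t+r)}$, uniformly on the compact set $\cP$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:key}:}
For fixed $t$, the quantity $\|\rho_\Theta\|_{[0,t)}$ is continuous in $\Theta$. Letting $j\to\infty$ and then $t\to\infty$ gives $\|\rho_\Theta\|_\infty\le\sigma$.

Write $\Theta=[A\ B]$ and $\Theta_j=[A_j\ B_j]$ for $j\ge1$. Let $\kappa$ be any kernel on some $[-T,r)$ that extends $a_A$ and annihilates the true matrix $A_0$. The kernels $\kappa_j=\Pi_{A_0}^T(\kappa+a_{A_j}-a_A)$ annihilate $A_0$, extend $a_{A_j}$ and converge to $\kappa$ in $L^1$. Put
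\[
d_j(s)=(\rho_{\Theta_j}-\rho_\Theta)(t_j+s)=(\Theta-\Theta_j)\phi(t_j+s).
\]
Apply Lemma~\ref{lem:ann} to $\Theta_0$, whose residual is $\delta$. It gives
\[
\Big|\int_{[-T,r)}\kappa_j^\top d_j\Big|\le C\|\Theta-\Theta_j\|_F\|\kappa_j\|_1(\|u\|_\infty+\ds)\to0 .
\]
Since $\|d_j\|_{[-T,0)}\le\sigma_j+\sigma$, it follows that
\[
\limsup_j\Big|\int_{[0,r)}a_{A_j}^\top d_j\Big|\le2\sigma(\|\kappa\|_1-\|a_A\|_1).
\]
By \eqref{eq:err}, $y_{t_j}-\pi_{t_j}(h_j)=\int_{[0,r)}a_{A_j}(s)^\top\big(\rho_\Theta(t_j+s)+d_j(s)\big)ds$. Therefore
\[
\limsup_j|y_{t_j}-\pi_{t_j}(h_j)|\le2\sigma\|\kappa\|_1-\sigma\|a_A\|_1 .
\]
Take the infimum over $\kappa$. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}:}
Write $N=N_{A_0}$ and $\gamma=\gamma_r(A_0,c)$. We show that
\begin{equation}\label{eq:env}
0\le\liminf_{t\to\infty}(U_t-y_t)\le\limsup_{t\to\infty}(U_t-y_t)\le2\gamma\ds .
\end{equation}
Replacing $c$ by $-c$ gives the same bounds for $y_t-L_t$. The theorem then follows from
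\[
\hat y_t-y_t=\tfrac12\big[(U_t-y_t)-(y_t-L_t)\big].
\]
The level $\hat\sigma_t$ is nondecreasing, with a limit $\hat\sigma\le\ds$. So all sets $H_t^\nu$ lie in the compact set $\cP\times[0,2K\ds]$. It suffices to prove each bound in \eqref{eq:env} along a subsequence of an arbitrary sequence $t_j\to\infty$.

\emph{Lower bound.} Let $g_j$ attain the minimum in $U_{t_j}$. Pass to a subsequence with $g_j\to h=(\Theta,\sigma)$. Then $\sigma\le K\hat\sigma$, and $\|\rho_\Theta\|_\infty\le\sigma$ by Lemma~\ref{lem:key}. For large $j$ we have $\hat\sigma\le2\hat\sigma_{t_j}$, also when $\hat\sigma=0$, so $h\in H_{t_j}^2$. By \eqref{eq:err}, $y_{t_j}\le\pi_{t_j}(h)+\|f_h\|_1$. Hence
\[
U_{t_j}-y_{t_j}\ge-2K\|f_h-f_{g_j}\|_1\to0 .
\]

\emph{Upper bound.} For every $t$ there is $g\in H_t^1$ with $N(f_g)\le\gamma\ds$. If $\ds\le K\hat\sigma_t$, take $g=(\Theta_0,\ds)$. Otherwise take $g=([A\ B],\hat\sigma_t)$, where $[A\ B]$ attains $\hat\sigma_t$. The definition of $K$ then gives
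\[
N(f_g)\le\hat\sigma_tK_{A_0}\|a_A\|_1\le K\hat\sigma_t\|a_{A_0}\|_1\le\gamma\ds .
\]
Let $g_j$ be such a choice at time $t_j$, and let $h_j$ attain the inner maximum for $g_j$. Pass to a subsequence on which $h_j$ converges. Lemma~\ref{lem:key}, the continuity of $h\mapsto f_h$ and the bound $N\le K\|\cdot\|_1$ give
\begin{align*}
U_{t_j}-y_{t_j}&\le\pi_{t_j}(h_j)-y_{t_j}+\|f_{h_j}\|_1-2K\|f_{h_j}-f_{g_j}\|_1\\
&\le2N(f_{h_j})-2N(f_{h_j}-f_{g_j})+o(1)\\
&\le2N(f_{g_j})+o(1)\le2\gamma\ds+o(1).
\end{align*}
This proves \eqref{eq:env}. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}:}
If the estimator is undefined on some data, extend it arbitrarily.

\emph{Step 1: reduction to countably many sets.}
Let $\Lambda=\TT\cap(\mathbb Q+\mathbb Qr)$. A \emph{record} of length $T\in\Lambda$, $T\ge0$, is a step function $\psi:[0,T)\to\mathbb Q^n$ with finitely many jumps, all in $\Lambda$. There are countably many records. A record defines a trajectory $x_\psi$ on $[0,T]$ through $Dx_\psi=B_0u+\psi$ and $x_\psi(0)=x(0)$. It is \emph{admissible} for $A$ if
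\[
\|\psi-Ax_\psi\|_{[0,T)}<\ds .
\]
This condition is open in $A$. It says that $x_\psi$ is a trajectory of the source $(A,B_0)$ with disturbance smaller than $\ds$.

Suppose we continue $x_\psi$ under a matrix $A$, up to a time in $\Lambda$, with a disturbance $\delta$ that is uniformly continuous on each of finitely many intervals with endpoints in $\Lambda$. The function $Ax+\delta$ has the same property. So the continuation can be approximated by records extending $\psi$, uniformly in both the trajectory and the disturbance. We call this \emph{rounding}.

For a record $\psi$ of length $T$ and a rational $q>0$, let $Z(\psi,q)$ be the set of $A$ such that:
\begin{itemize}[leftmargin=*]
\item $\psi$ is admissible for $A$;
\item every record that extends $\psi$, is admissible for $A$ and has length $T'\ge T+r$ gives $|\hat y_{T'-r}-y_{T'-r}|\le q$.
\end{itemize}
This set is an open set minus a union of open sets, so it is Borel.

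Suppose $A$ lies in $Z(\psi,q)$ for no $\psi$. Starting from the empty record, we can then extend admissibly again and again, each time by at least $r$ and with a final error above $q$. The result is one disturbance with $\|\delta\|_\infty\le\ds$ and $\limsup|\hat y_t-y_t|\ge q$. Hence every $A$ at which the theorem fails lies in some $Z(\psi,q)$ with $q<\gamma_r(A,c)\ds$.

Almost every matrix has simple eigenvalues, none of them marginal. Let $\bar A\in Z(\psi,q)$ be such a matrix, with $q<\gamma_r(\bar A,c)\ds$. We show that $Z(\psi,q)$ is null in a neighborhood of $\bar A$. For each $(\psi,q)$, countably many such neighborhoods cover all these $\bar A$, so this proves the theorem.

\emph{Step 2: the unstable modes.}
Let $\mathcal C$ consist of small disjoint circles of equal radius about the unstable eigenvalues of $\bar A$, whose closed discs lie in the unstable region. For $A$ in a small closed ball $V$ about $\bar A$ and $s\in\TT$, put
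\[
F_A(s)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}E_z(s)(zI-A)^{-1}dz .
\]
If $\bar A$ is stable then $F_A=0$, and the argument below still applies. The matrix $F_A(s)$ is real and smooth in $A$. It satisfies $F_A(s)F_A(t)=F_A(s+t)$, and $F_A(s)E_A(t)=F_A(s+t)$ for $t\ge0$. There are $C,\alpha>0$ with
\begin{equation}\label{eq:F}
\|F_A(s)\|+\|\partial_AF_A(s)\|\le Ce^{\alpha s}\qquad(s\le r,\ A\in V).
\end{equation}
Define the continuous function
\[
\xi(A)=F_A(-T)x_\psi(T)+\int_{[T,\infty)}F_A(-s^+)B_0u(s)\,ds .
\]

Let $P_\lambda$ be the eigenprojections of $\bar A$. We may assume that $P_\lambda\xi(\bar A)\ne0$ for every unstable $\lambda$. To arrange this, continue $x_\psi$ under $\bar A$ on $[T,T+1)$ with a small constant disturbance $v$. This changes $P_\lambda\xi(\bar A)$ by $\big(\int_{[T,T+1)}E_\lambda(-s^+)ds\big)P_\lambda v$. The scalar factor is $e^{-\lambda T}(1-e^{-\lambda})/\lambda$ or $\lambda^{-T-1}$, and is nonzero. So any small $v$ outside finitely many proper affine subspaces works. Rounding gives an extension $\psi_1$ with the desired property that is admissible near $\bar A$. There $Z(\psi,q)\subset Z(\psi_1,q)$, so we may replace $\psi$ by $\psi_1$. Write $Z=Z(\psi,q)$.

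Choose $\theta\in(0,1)$ with $\theta\gamma_r(\bar A,c)\ds>q$, and let $w$ attain the maximum in \eqref{eq:dual} at $\bar A$. Since $w$ is bounded in the past, $w(s)=\sum E_\lambda(s)w_\lambda$ over the unstable $\lambda$. Define a matrix $M$ by $MP_\lambda\xi(\bar A)=\theta\ds w_\lambda$ for these $\lambda$, and $M=0$ on the stable subspace. It is real by conjugate symmetry. Put
\[
w_A(s)=MF_A(s)\xi(A),\qquad d(s)=\theta\ds\frac{a_{\bar A}(s)}{\|a_{\bar A}(s)\|}\quad(0\le s<r),
\]
with $d(s)=0$ if $a_{\bar A}(s)=0$, which can happen only in discrete time. Then $w_{\bar A}=\theta\ds w$. By \eqref{eq:dual} and \eqref{eq:F}, after shrinking $V$ there is $\eta>0$ such that, for all $A\in V$,
\begin{equation}\label{eq:slack}
\begin{gathered}
\max\big\{\|\psi-Ax_\psi\|_{[0,T)},\ \|w_A\|_{(-\infty,0)},\ \|d\|_{[0,r)}\big\}\le\ds-\eta,\\
\int_{[0,r)}a_A^\top(w_A+d)\ge q+\eta .
\end{gathered}
\end{equation}

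\emph{Step 3: two sources with the same data.}
For an integer $k>T$ and $A\in V$, put
\[
\Phi_k(A)=A+2MF_A(-k).
\]
Continue $x_\psi$ under $A$ in two ways, giving trajectories $x^{(1)}$ and $x^{(2)}$. On $[T,k)$ use $\delta^{(1)}(s)=\delta^{(2)}(s)=w_A(s-k)$. On $[k,k+r)$ use
\[
\delta^{(1)}(s)=-d(s-k),\qquad\delta^{(2)}(s)=2w_A(s-k)+d(s-k).
\]
The trajectories agree on $[0,k]$. By \eqref{eq:slack}, the disturbance of $x^{(1)}$ is at most $\ds-\eta$, and
\begin{equation}\label{eq:gap}
c^\top\big(x^{(2)}-x^{(1)}\big)(k+r)=2\int_{[0,r)}a_A^\top(w_A+d)\ge2q+2\eta .
\end{equation}

We claim that $x^{(2)}$ is a trajectory of $\Phi_k(A)$ with disturbance smaller than $\ds$. For $T\le s<k+r$, variation of constants gives
\begin{align*}
F_A(-k)x^{(2)}(s)-F_A(s-k)\xi(A)
={}&-\int_{[s,\infty)}F_A(s-k-t^+)B_0u(t)\,dt\\
&+\int_{[T,s)}F_A(s-k-t^+)\delta^{(2)}(t)\,dt .
\end{align*}
By \eqref{eq:F}, the first integral is $O(e^{-\alpha k})$. Also $\|\delta^{(2)}(t)\|=O(e^{\alpha(t-k)})$. The second integrand is therefore $O(e^{\alpha(s-2k)})=O(e^{-\alpha k})$, and its integral is $O(ke^{-\alpha k})$. For $0\le s<T$, both terms on the left are $O(e^{-\alpha k})$. Thus, uniformly in $A\in V$ and $0\le s<k+r$,
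\[
(\Phi_k(A)-A)x^{(2)}(s)=2w_A(s-k)+o(1).
\]
Up to $o(1)$, the disturbance of $x^{(2)}$ under $\Phi_k(A)$ is therefore $\psi-Ax_\psi$ on $[0,T)$, $-w_A(s-k)$ on $[T,k)$, and $d(s-k)$ on $[k,k+r)$. By \eqref{eq:slack}, the claim holds for all large $k$ and all $A\in V$.

Round the two continuations, in the same way on $[T,k)$. We obtain two records that extend $\psi$, admissible for $A$ and for $\Phi_k(A)$ respectively. They produce the same estimate $\hat y_k$. By \eqref{eq:gap}, their values of $y_k$ differ by more than $2q$. One of them has an error above $q$, so $A$ and $\Phi_k(A)$ cannot both lie in $Z$. That is,
\begin{equation}\label{eq:disj}
\Phi_k(Z\cap V)\cap Z=\emptyset\qquad\text{for all large }k .
\end{equation}

\emph{Step 4: measure.}
Suppose $Z\cap V$ is not null. It then contains a compact set $Y$ of measure $|Y|>0$. By \eqref{eq:F}, $\Phi_k$ tends to the identity in $C^1$ on the convex set $V$. So $\Phi_k$ is injective for large $k$, and $|\Phi_k(Y)|\to|Y|$. Choose an open set containing $Y$ with measure below $\frac32|Y|$. For large $k$ it contains both $Y$ and $\Phi_k(Y)$, which are disjoint by \eqref{eq:disj}. This is a contradiction. \qed

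\medskip
\textbf{Proof of Corollary~\ref{cor}:}
The vector $\bar e$ equals $\mathbb L\otimes I_n$ applied to the stack of the errors $x_i-x$. So (a) follows from Theorem~\ref{thm:upper}. Part (b) follows by applying Theorems~\ref{thm:upper} and~\ref{thm:lower} to each coordinate.

For (c), write $r=r_i$ and $c=\mathbf e_l$. Theorem~\ref{thm:upper}, with $\cA$ the closure of $O$, attains the stated constant. By Theorem~\ref{thm:lower}, it remains to show that for $A\in O$ and $\eta>0$ we have $\gamma_r(\cdot,c)>\gamma_r(A,c)-\eta$ on a nonempty open subset of $O$.

Let $w$ attain the maximum in \eqref{eq:dual} at $A$. In Problem 1 put $A_\epsilon=A+\epsilon I$ and $w_\epsilon(s)=e^{\epsilon s}w(s)$. In Problem 2 put $A_\epsilon=(1+\epsilon)A$ and $w_\epsilon(s)=(1+\epsilon)^sw(s)$. For small $\epsilon>0$, the matrix $A_\epsilon$ lies in $O$ and has no marginal eigenvalue. Moreover $w_\epsilon$ is allowed in \eqref{eq:dual} at $A_\epsilon$, and gives a total value above $\gamma_r(A,c)-\eta$.

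Being bounded in the past, $w_\epsilon$ solves the equation defined by the unstable factor of $\chi_{A_\epsilon}$. That factor depends continuously on the matrix near $A_\epsilon$. Its solution with the same initial data at $0$ decays exponentially as $s\to-\infty$, locally uniformly in the matrix. So this solution varies continuously in $\|\cdot\|_{(-\infty,r)}$. After scaling by a factor close to $1$, it gives the required inequality near $A_\epsilon$. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:rec}:}
The claims on memory and computation follow from the construction.

Suppose a copy restarts at step $k$. Then no $\Theta\in\cP_j$ has $\|\rho_\Theta\|_{[0,k)}\le\sigma_{k-1}$. Indeed, such a $\Theta$ would lie in every set onto which the copy has projected since its previous restart or its initialization, including the set at step $k$. The projection inequality
\[
\|\hat\Theta_t-\hat\Theta_{t-1}\|_F^2\le\|\hat\Theta_{t-1}-\Theta\|_F^2-\|\hat\Theta_t-\Theta\|_F^2
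\]
would then bound $b_k$ by the squared diameter, and no restart would occur.

This has two consequences. First, $\ell_k>0$ at the first restart. Hence each copy either restarts finitely often or has $\sigma_k\to\infty$. Second, a copy whose cell contains $\Theta_0$ restarts only if $\sigma_{k-1}<\ds$, so it always has $\sigma_k\le(1+\varepsilon)\ds$. By \eqref{eq:cells}, the selected copy therefore satisfies
\begin{equation}\label{eq:sel}
g_j\sigma_k\le\bar\gamma(A_0)\ds .
\end{equation}
In particular, copies with $\sigma_k\to\infty$ are selected only finitely often.

Fix any other copy. After its last restart $\sigma_k$ equals a constant $\sigma$, and $\sum_k\|\hat\Theta_{k+1}-\hat\Theta_k\|_F^2<\infty$. For large $k$, write $\rho=\rho_{\hat\Theta_k}$, $\rho'=\rho_{\hat\Theta_{k+r}}$, $\Delta_k=\hat\Theta_{k+r}-\hat\Theta_k$ and $\kappa=\kappa_{\hat A_k}^j$. Then
\[
\rho=\rho'+\Delta_k\phi,\qquad\|\rho\|_{[k-T,k)}\le\sigma,\qquad\|\rho'\|_{[k-T,k+r)}\le\sigma .
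\]

We claim that $\|\rho\|_{[k-T,k+r)}$ is bounded independently of $k$. Let $\chi_{\hat A_k}(z)=\sum_{l=0}^n\beta_lz^l$, with $\beta_n=1$. For $k\le t<k+r$,
\[
\sum_{l=0}^n\beta_l\rho(t-n+l)=\sum_{l=0}^n\beta_l\rho'(t-n+l)+\Delta_k\sum_{l=0}^n\beta_l\phi(t-n+l).
\]
Expand $x(t-n+l)$ from $x(t-n)$ using the model $\hat\Theta_k$. The Cayley--Hamilton theorem removes the term in $x(t-n)$ from the last sum. That sum is thus bounded by a constant times $\|u\|_\infty+\|\rho\|_{[t-n,t)}$. The coefficients $\beta_l$ and the matrices $\Delta_k$ are bounded because $\cP$ is compact. Since $T\ge n$, induction on $t=k,\dots,k+r-1$ proves the claim.

When this copy is selected, \eqref{eq:err} and \eqref{eq:rec} give
\[
y_k-\hat y_k=\sum_{s=-T}^{r-1}\kappa(s)^\top\rho(k+s)
=\sum_{s=-T}^{r-1}\kappa(s)^\top\rho'(k+s)+\sum_{s=-T}^{r-1}\kappa(s)^\top\Delta_k\phi(k+s).
\]
The first sum on the right has modulus at most $g_j\sigma$. By Lemma~\ref{lem:ann}, applied to $\hat\Theta_k$, and the claim, the second has modulus at most $C'\|\Delta_k\|_F$ with $C'$ independent of $k$. With \eqref{eq:sel},
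\[
|\hat y_k-y_k|\le\bar\gamma(A_0)\ds+C'\|\Delta_k\|_F .
\]
The sequence $\|\Delta_k\|_F$ is square summable, and there are finitely many copies. This completes the proof. \qed

\end{document}
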